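\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Acc}{\textsc{AdAware-Acc}\xspace}
\newcommand{\Fac}{\textsc{AdAware-Fac}\xspace}
\newcommand{\Lin}{\textsc{AdAware-Lin}\xspace}
\newcommand{\Vol}{\textsc{AdAware-Vol}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rk}

\title{Learner-aware Teaching under Unknown Constraints:\\ Optimal Rates and Exact Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
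\maketitle

\begin{abstract}
An inverse reinforcement learning agent with hard constraints answers a demonstration with the closest behavior that it finds acceptable. We ask how many rounds a teacher who does not know the constraints needs to bring this learner within $\eps$ of its best reward. Tschiatschek et al.\ (2019) proved the bound $O(\frac{D^2}{\eps\alpha}\log\frac D\eps)$, where $D$ is the diameter of the set of feature expectations, assuming that steps of size $\alpha>0$ in the reward direction can always be demonstrated. We show that with $d\ge2$ features the minimax number of rounds is of order
$1+d\log\big(1+D/(d\sqrt{\eps(\eps+\alpha)})\big)$ for all $0\le\alpha\le D/2$. This includes $\alpha=0$, where nothing is assumed. For $m$ unknown linear constraints on the reward features, we teach an exactly optimal policy in $O(md+d^2)$ rounds. The earlier bound was $O(m^d)$.
\end{abstract}

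\section{Introduction}
In inverse reinforcement learning (IRL), a learner acquires a policy by matching the feature expectations of a teacher's demonstrations~\cite{AN}. A learner with constraints of its own may be unable to match them. A delivery robot that refuses to use stairs, for example, can gain little from seeing the fastest route through a building. A good teacher would show the best route without stairs, but must first discover the restriction from the robot's responses.

Tschiatschek, Ghosh, Haug, Devidze and Singla~\cite{T} formalized this problem and analyzed two adaptive teachers. Their convergence theorem \cite[Theorem~3]{T} shows that \Lin needs $O(\frac{D^2}{\eps\alpha_{\min}}\log\frac D\eps)$ rounds, provided that a line search finds a step of size at least $\alpha_{\min}$ in every round. Their other teacher, \Vol, has a bound of $O(m^d)$ rounds when the learner's constraint set is a polytope given by $m$ inequalities \cite[Theorem~2]{T}. The first guarantee is conditional, the second is exponential in the number of features, and neither comes with a lower bound.

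This paper improves both guarantees. Our contributions are as follows.
\begin{enumerate}[I]
\item We give a teacher that needs $O\big(1+d\log(1+\frac{D}{d\eps})\big)$ rounds for every convex constraint set. This is $O(1+D/\eps)$ in any dimension. If a step of size $\alpha$ is available at the learner's optimum, $\eps$ is replaced by $\sqrt{\eps(\eps+\alpha)}$, and the teacher need not know $\alpha$ (Section~\ref{sec:acc}).
\item Under the exact hypothesis of \cite[Theorem~3]{T}, we reduce the number of rounds to $O(1+D/\sqrt{\eps(\eps+\alpha_{\min})})$ (Section~\ref{sec:acc}).
\item We teach an exactly optimal policy under $m$ unknown linear constraints in $O(md+d^2)$ rounds, with no dependence on a condition number (Section~\ref{sec:fac}).
\item We prove that the rate in I is optimal up to a universal constant, and that the linear dependence on $m$ in III is necessary, even for randomized teachers (Section~\ref{sec:lower}).
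\end{enumerate}

\section{Problem Setting}
\textbf{Environment.} We use the setting of \cite[Section~5]{T} with lighter notation. The environment is a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$ and features $\phi\colon\mathcal S\to[0,1]^d$. The reward in state $s$ is $\ip{w}{\phi(s)}$, where $\|w\|_1\le1$. Unmarked norms are Euclidean, so $\|w\|\le1$.

\textbf{Basic definitions.} A policy $\pi$ has feature expectations $\mu(\pi)=\E\sum_{t\ge0}\gamma^t\phi(s_t)$. The set $\Omega\subset\R^d$ of all these vectors is a polytope, being a linear image of the polytope of occupancy measures~\cite{Alt}. Fix $D>0$ with $\diam\Omega\le D$. A policy with feature expectations $x$ earns $R(x)=\ip wx$. We write $P_C$ for the Euclidean projection onto a closed convex set $C$, put $a_+=\max\{a,0\}$, and define
\[
\Phi(N)=d\log\Big(1+\frac Nd\Big),\qquad N_{\eps,\alpha}=\frac{D}{\sqrt{\eps(\eps+\alpha)}}.
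\]
The function $\Phi$ is increasing and concave, and $(\log 2)\min\{N,d\}\le\Phi(N)\le N$.

\textbf{The teacher.} The teacher knows the MDP and $w$. In each round it \emph{demonstrates} a point $x\in\Omega$ and observes the feature expectations of the learner's policy, which we call the \emph{response}. As in \cite{T}, both sides observe feature expectations exactly, and the cost of teaching is the number of rounds.

\section{Learner Model}
\textbf{Hard preference constraints.} The learner has a nonempty closed convex set $K\subseteq\Omega$, unknown to the teacher, and its response to $x$ is $y=P_K(x)$. The sets $\Omega$ and $K$ are denoted $\Omega_r$ and $\Omega_r^{\mathsf L}$ in \cite{T}. The learner's best reward is $\Rbar=\max_{y\in K}R(y)$. Each response yields a valid inequality, or \emph{cut}:
\begin{equation}\label{eq:cut}
\ip{x-y}{z-y}\le0\qquad\text{for all }z\in K.
\end{equation}
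The learner has no memory. It therefore suffices to obtain a good response once, since the teacher can restore it at any time by repeating the demonstration.

\textbf{Key challenges.} Projecting a very large multiple of $w$ would give a nearly optimal response, but such a point is not the feature vector of any policy. The teacher \Lin instead demonstrates $y_i+\alpha_iw$, where $y_i$ is the latest response. Its analysis assumes that
\begin{equation}\label{eq:LS}
\text{while }\Rbar-R(y_i)>\eps,\text{ the search finds }\alpha_i\ge\alpha_{\min}>0\text{ with }y_i+\alpha_iw\in\Omega.\tag{LS}
\end{equation}
This fails as soon as such a response lies on a facet of $\Omega$ through which $w$ points outward. A second difficulty arises when $K$ is a polytope. The cut \eqref{eq:cut} is in general a mixture of several constraints, and the response may lie on any of exponentially many faces.

\section{Learner-aware Teaching under Unknown Constraints}
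We present one teacher for general constraint sets and one for polytopes. Both are deterministic.

\subsection{An Adaptive Teacher Using Accelerated Search: \Acc}\label{sec:acc}
\Acc maximizes the penalized reward $R(x)-\dist(x,K)^2/(2\lambda)$ over $\Omega$ for a decreasing sequence of values of $\lambda$. One response gives the value and gradient of this function. For each $\lambda$, the teacher first takes momentum steps. If high accuracy is required, it then steers its demonstrations by the mean of a log-concave distribution over possible maximizers. Details and proofs are in Appendix~\ref{app:acc}.

\begin{theorem}\label{thm:acc}
There is a universal constant $C$ with the following property. Run \Acc with inputs $\Omega,w,D$ and $\eps>0$. For every constraint set $K$, every $\bar y\in K$ and every $\alpha\ge0$ with $\bar y+\alpha w\in\Omega$, it obtains a response of reward at least $R(\bar y)-\eps$ within
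\[
C\Big(1+d\log\Big(1+\frac{D}{d\sqrt{\eps(\eps+\alpha)}}\Big)\Big)=C\big(1+\Phi(N_{\eps,\alpha})\big)
\]
rounds. In particular, it always obtains reward at least $\Rbar-\eps$ within $C(1+\Phi(D/\eps))$ rounds.
\end{theorem}

The theorem needs room for a step at a single point, which the teacher need not know. Hypothesis \eqref{eq:LS} concerns the trajectory of \Lin instead. The following statement has the same hypothesis and the same target reward as \cite[Theorem~3]{T}.

\begin{corollary}\label{cor}
Assume \eqref{eq:LS}. A teacher that alternates rounds of \Lin with rounds of a separate copy of \Acc, run with accuracy $\eps/4$, obtains reward greater than $\Rbar-2\eps$ within $O\big(1+D/\sqrt{\eps(\eps+\alpha_{\min})}\big)$ rounds.
\end{corollary}

\subsection{An Adaptive Teacher Using Facet Search: \Fac}\label{sec:fac}
Like \Vol, the teacher \Fac demonstrates the best point consistent with all cuts so far. When the learner does not match it, \Fac gives demonstrations very close to the response until the cut has been refined into a single true constraint. The teacher cannot know how close is close enough to avoid meeting other constraints. It chooses the distance so that every such encounter reveals a new affinely independent point on the boundary hyperplane of an unknown constraint. This can happen at most $md$ times. Details and the proof are in Appendix~\ref{app:fac}.

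\begin{theorem}\label{thm:fac}
Let $K$ be the intersection of $\Omega$ with $m$ closed halfspaces. Without knowing the halfspaces or $m$, \Fac terminates after at most $3md+(d+1)^2+1$ rounds, and its last response has reward exactly $\Rbar$.
\end{theorem}

The facets of $\Omega$ are not counted in $m$, and $K$ may be degenerate or have empty interior. If $K$ is itself a polytope defined by $m$ inequalities, as in \cite[Theorem~2]{T}, then $m\ge d+1$ and the bound is $O(md)$.

\section{Limits of Learner-aware Teaching}\label{sec:lower}
The next theorem applies to all teachers, including randomized ones with unlimited computation. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for all $d\ge2$.
\begin{enumerate}[(i)]
\item Let $D,\eps>0$ and $0\le\alpha\le D/2$. There are an MDP with $2d+1$ states and $\diam\Omega\le D$, and a distribution over polytopes $K\subseteq\Omega$ with $K+\alpha w\subseteq\Omega$, such that for every teacher, with probability at least $3/4$, the first $\lfloor c\,\Phi(N_{\eps,\alpha})\rfloor$ responses all have reward less than $\Rbar-\eps$.
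\item Let $m\ge3$. There are an MDP and a distribution over intersections of $\Omega$ with at most $m$ halfspaces such that for every teacher, with probability at least $3/4$, none of the first $\lfloor m/512\rfloor$ responses is optimal.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:acc} and~\ref{thm:lower} thus give the minimax order $1+\Phi(N_{\eps,\alpha})$. For $\alpha>0$, the instances in (i) satisfy \eqref{eq:LS} with $\alpha_{\min}=\alpha$. Hence Corollary~\ref{cor} is the best dimension-free bound under that hypothesis, for $\alpha_{\min}\le D/2$.

\section{Related Work}
The closest work is \cite{T}, from which we take the model and the use of responses as cuts. Other work on teaching IRL agents selects informative demonstrations for unconstrained learners \cite{BN,Kam}, and \cite{Lind} infers constraints from given demonstrations. We know of no earlier improvement of the two bounds of \cite{T}.

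Our upper bound for general sets draws on convex optimization. Under \eqref{eq:LS}, \Lin is a proximal point method. G\"uler analyzed and accelerated such methods \cite{G1,G2}, but his accelerated queries may leave $\Omega$. Once teaching is written as a quadratic penalty problem (see, e.g., \cite{LM}), the two extreme regimes of Theorem~\ref{thm:acc} follow from acceleration with feasible iterates \cite{Nes,AT} and from the center-of-gravity method \cite{NY}. Obozov and Gasnikov \cite{OG} recently showed that the function $\Phi$ describes the complexity of unconstrained smooth minimization in every dimension. Their model allows queries anywhere in $\R^d$. We give a different, short argument that keeps every query in $\Omega$. It uses a Gaussian comparison as in \cite{KN} and a constraint reduction from online learning \cite{Cut}.

Our lower bound uses nested random cubes and counts disclosed coordinates, in the manner of \cite{BGP} and especially \cite{OG}. Those results concern local oracles for functions. They do not directly cover a projection, which can expose many constraints far from the query, so we construct hard sets and analyze their projections.

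Theorem~\ref{thm:fac} is related to geometric probing \cite{DEY}, including the reconstruction of polygons from distance probes \cite{Adl}. Its outer loop is Kelley's method \cite{Kel}. One sufficiently distant projection optimizes a linear function over a polytope exactly \cite{Woo}, but the required distance depends on the polytope. With a separation oracle, the known exact methods depend on bit sizes or condition numbers \cite{DVZ}. If the oracle only names a violated constraint, $\Omega(m^{\lfloor d/2\rfloor})$ queries can be necessary \cite{BCZ}. We are not aware of an earlier bound for projections that is polynomial in $m$ and $d$ alone.

\section{Conclusions and Outlook}
We determined the minimax number of rounds for teaching a learner with unknown convex constraints, and showed that polynomially many rounds teach a learner with linear constraints exactly.

The results have limitations. Unlike \Lin under \eqref{eq:LS}, our teachers do not raise the reward in every round; only the best reward so far is monotone. We count rounds and not computation: \Acc uses exact means of log-concave distributions, and \Fac examines exponentially many affine subspaces and relies on exact observations. The number $m$ counts inequalities on the reward features, which can exceed the number of constraints on separate preference features. Natural next steps are to allow noisy responses and to close the gap between $m$ and $md+d^2$ for exact teaching.

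\appendix
\section{List of Appendices}
Auxiliary notation is local to each appendix.
\begin{itemize}
\item Appendix~\ref{app:acc} specifies \Acc and proves Theorem~\ref{thm:acc} and Corollary~\ref{cor}.
\item Appendix~\ref{app:fac} specifies \Fac and proves Theorem~\ref{thm:fac}.
\item Appendix~\ref{app:lower} constructs the hard instances and proves Theorem~\ref{thm:lower}.
\end{itemize}

\section{Details for \Acc (Section~\ref{sec:acc})}\label{app:acc}
\paragraph{The penalized objective.} For $\lambda>0$ let
\begin{equation}\label{eq:F}
F(x)=\frac{\|x-P_K(x)\|^2}{2\lambda}-R(x)+\frac\lambda2\|w\|^2
=\min_{y\in K}\Big\{\frac{\|x-y-\lambda w\|^2}{2\lambda}-R(y)\Big\}.
\end{equation}
Expanding the square proves the identity and shows that the minimum is attained at $P_K(x)$. Hence
\begin{equation}\label{eq:reward}
R(P_K(x))\ge-F(x).
\end{equation}
The function $F$ is convex. Its gradient $(x-P_K(x))/\lambda-w$ is $1/\lambda$-Lipschitz, because $x\mapsto x-P_K(x)$ is nonexpansive.

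\paragraph{One step.} Given a previously demonstrated point $b_t$, a point $z_t\in\Omega$ and $\tau_t\in(0,1]$, the teacher demonstrates the two points
\[
x_t=(1-\tau_t)b_t+\tau_tz_t,\qquad x_t^+=P_\Omega\big(P_K(x_t)+\lambda w\big)=P_\Omega\big(x_t-\lambda\nabla F(x_t)\big).
\]
Both lie in $\Omega$. It sets $h_t=x_t-x_t^+$ and lets $b_{t+1}$ be whichever of $b_t,x_t^+$ has the smaller value of $F$.

\paragraph{One run.} A run has parameters $\lambda,\delta>0$. Put $N=D/\sqrt{\lambda\delta}$. The teacher demonstrates an arbitrary $b_0=z_0\in\Omega$ and takes \emph{momentum steps}, with
\[
\tau_t=2/(t+2),\qquad z_{t+1}=P_\Omega(z_t-h_t/\tau_t).
\]
If $N\le d$, the run ends after $\lceil2N\rceil$ such steps. Otherwise it takes $d$ of them, followed by $\lfloor60\Phi(N)\rfloor+1$ \emph{centering steps}.

For the centering steps, restart the index at $t=0$, keeping the current point $b$. Set $\tau_t=1/d$, $\rho=\sqrt{\lambda\delta d}$ and $\nu_0=\mathcal N\big(b_0,(\rho^2/16+D^2/d)I\big)$. Step $t$ uses $z_t=P_\Omega(\tilde z_t)$, where $\tilde z_t$ is the mean of $\nu_t$. After the step, let $\tilde h_t=h_t$ if $\ip{h_t}{\tilde z_t-z_t}\ge0$. Otherwise let $\tilde h_t$ be the component of $h_t$ orthogonal to $\tilde z_t-z_t$. Define
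\[
p_t=F(b_t)-F(b_{t+1}),\qquad c_t=\rho\|h_t\|+\lambda d\,p_t,\qquad
\ell_t(\theta)=\Big(1+\frac{\ip{\tilde h_t}{\theta-\tilde z_t}}{c_t}\Big)_+,
\]
and let $\nu_{t+1}$ be the probability measure proportional to $e^{-\ell_t}\nu_t$. If $c_t=0$, the run ends instead.

\paragraph{The teacher.} \Acc sets $\delta=\eps/2$. For $k=0,1,2,\dots$ it performs a run with the value $\lambda_k$ defined by $\Phi(D/\sqrt{\lambda_k\delta})=2^k$.

\subsection{Proof of Theorem~\ref{thm:acc}}
We use Gr\"unbaum's inequality in the following form \cite[Lemma~5.12]{LV}: under a log-concave probability density on $\R^d$, every closed halfspace containing the mean has probability at least $1/e$.

\begin{proposition}\label{prop:run}
A run uses $O(1+\Phi(N))$ rounds and demonstrates a point $b$ with $F(b)\le\min_\Omega F+\delta$.
\end{proposition}

\begin{proof}
The number of rounds follows from $\min\{N,d\}\le\Phi(N)/\log2$. Let $u$ minimize $F$ on $\Omega$ and put $\Delta_t=F(b_t)-F(u)$. For $v\in\Omega$, smoothness and convexity give the first inequality below, and the optimality condition for the projection $x_t^+$ gives the second:
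\[
F(x_t^+)\le F(v)+\ip{\nabla F(x_t)}{x_t^+-v}+\frac{\|h_t\|^2}{2\lambda}
\le F(v)+\frac{\ip{h_t}{x_t-v}}{\lambda}-\frac{\|h_t\|^2}{2\lambda}.
\]
Taking $v=(1-\tau_t)b_t+\tau_tu$ yields
\begin{equation}\label{eq:step}
\Delta_{t+1}\le(1-\tau_t)\Delta_t+\frac{\tau_t}{\lambda}\ip{h_t}{z_t-u}-\frac{\|h_t\|^2}{2\lambda}.
\end{equation}

\emph{Momentum steps.} Since $\|z_{t+1}-u\|\le\|z_t-h_t/\tau_t-u\|$, inequality \eqref{eq:step} implies
\[
\frac{(t+2)^2}{4}\Delta_{t+1}\le\frac{t(t+2)}4\Delta_t+\frac{\|z_t-u\|^2-\|z_{t+1}-u\|^2}{2\lambda}.
\]
Summing and using $t(t+2)\le(t+1)^2$ gives $\Delta_T\le2\delta N^2/(T+1)^2$ for $T\ge1$. This settles the case $N\le d$. If $N>d$, the centering steps start with $\Delta_0\le2\delta N^2/d^2$.

\emph{Centering steps.} With $\tau_t=1/d$, inequality \eqref{eq:step} reads
\begin{equation}\label{eq:margin}
\ip{h_t}{z_t-u}\ge\lambda\Delta_t-\lambda d\,p_t+\tfrac d2\|h_t\|^2 .
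\end{equation}
If $c_t=0$, this forces $\Delta_t=0$. Now suppose that $\Delta_T>\delta$ after $T$ centering steps. Then $\Delta_t>\delta$ for all $t\le T$. We show that $T\le60\Phi(N)$, which completes the proof.

We have $\|\tilde h_t\|\le\|h_t\|$ and $\ip{\tilde h_t}{\tilde z_t-u}\ge\ip{h_t}{z_t-u}$. The latter is immediate in the first case of the definition of $\tilde h_t$. In the second case $\tilde h_t=h_t+\beta(\tilde z_t-z_t)$ with $\beta>0$, and it follows from $\ip{\tilde h_t}{\tilde z_t-z_t}=0$ and $\ip{\tilde z_t-z_t}{z_t-u}\ge0$. Since $\rho\|h_t\|-\frac d2\|h_t\|^2\le\rho^2/(2d)=\lambda\delta/2$, we obtain from \eqref{eq:margin}
\[
c_t+\ip{\tilde h_t}{u-\tilde z_t}\le\lambda(2d\,p_t-\Delta_t/2).
\]
If $p_t=0$, then $\ell_t(u)=0$. Otherwise put $a=d\,p_t/\Delta_t$. Using $c_t\ge\lambda d\,p_t$, we get $\ell_t(u)\le(2-\frac1{2a})_+\le2a$. As $p_t/\Delta_t\le\log(\Delta_t/\Delta_{t+1})$, it follows that
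\begin{equation}\label{eq:loss}
\sum_{t<T}\ell_t(u)\le2d\log(\Delta_0/\Delta_T)\le2d\log(2N^2/d^2).
\end{equation}

Consider $Z=\int\exp(-\sum_{t<T}\ell_t)\,d\nu_0=\prod_{t<T}\int e^{-\ell_t}\,d\nu_t$. The losses are convex, so each $\nu_t$ is log-concave. Also $\ell_t\ge0$ everywhere, and $\ell_t\ge1$ on a closed halfspace containing $\tilde z_t$. Each factor is therefore at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$, and $-\log Z\ge T/4$.

For an upper bound let $Q=\mathcal N(u,\frac{\rho^2}{16}I)$. Jensen's inequality gives $-\log Z\le\sum_{t<T}\E_Q\ell_t+\mathrm{KL}(Q\|\nu_0)$. Since $c_t\ge\rho\|\tilde h_t\|$ and $\|u-b_0\|\le D$,
\[
\E_Q\ell_t\le\ell_t(u)+\frac1{4\sqrt{2\pi}}\le\ell_t(u)+\frac1{10},\qquad
\mathrm{KL}(Q\|\nu_0)\le\frac d2\log\Big(1+\frac{16N^2}{d^2}\Big).
\]
Combining these bounds with \eqref{eq:loss} and using $N>d$,
\[
\frac{3T}{20}\le2d\log\frac{2N^2}{d^2}+\frac d2\log\Big(1+\frac{16N^2}{d^2}\Big)\le6\Phi(N)+3\Phi(N).\qedhere
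\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $k$ be the first index with $\lambda_k\le\alpha+\eps$. Then $2^k\le1+2\Phi(\sqrt2N_{\eps,\alpha})\le1+2\sqrt2\,\Phi(N_{\eps,\alpha})$, and the runs $0,\dots,k$ use $O(2^k)$ rounds in total. Put $\lambda=\lambda_k$ and $x=\bar y+\min\{\lambda,\alpha\}w$, which lies in $\Omega$ by convexity. By \eqref{eq:F} and $(\lambda-\alpha)_+\le\min\{\lambda,\eps\}$,
\[
F(x)\le-R(\bar y)+\frac{(\lambda-\alpha)_+^2}{2\lambda}\le-R(\bar y)+\frac\eps2 .
\]
By Proposition~\ref{prop:run}, run $k$ demonstrates a point $b$ with $F(b)\le-R(\bar y)+\eps$. Now apply \eqref{eq:reward}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Write $\alpha=\alpha_{\min}$. If $\alpha\le\eps$, the last statement of Theorem~\ref{thm:acc} suffices, so assume $\alpha>\eps$. We show that either \Lin finishes quickly or Theorem~\ref{thm:acc} applies. The first estimates are standard for proximal point methods \cite{G1}.

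Let $y_0,y_1,\dots$ be the responses to \Lin, let $\Gamma_i=\Rbar-R(y_i)$, and let $I$ be the first index with $\Gamma_I\le\eps$. For $i<I$ put $v_i=(y_{i+1}-y_i)/\alpha_i$. By \eqref{eq:cut},
\[
\ip{w}{z-y_{i+1}}\le\ip{v_i}{z-y_{i+1}}\qquad(z\in K).
\]
Use this with $z=y_i$, and for $i\ge1$ use its version for $i-1$ with $z=y_{i+1}$. This gives, respectively,
\[
\alpha_i\|v_i\|^2\le\Gamma_i-\Gamma_{i+1},\qquad \Gamma_i-\Gamma_{i+1}\le\alpha_i\|v_{i-1}\|\,\|v_i\|.
\]
So $\Gamma_i$ and $\|v_i\|$ are nonincreasing. Taking for $z$ an optimal point $y^*$ gives $2\alpha_i\Gamma_{i+1}\le\|y_i-y^*\|^2-\|y_{i+1}-y^*\|^2$. Hence $\Gamma_k\le D^2/(2\alpha k)$ for $1\le k\le I$, and $I$ is finite.

Let $k=\lceil D/\sqrt{\alpha\eps}\rceil$. If $I\le2k$, we are done. Otherwise $k\alpha\|v_{2k-1}\|^2\le\Gamma_k-\Gamma_{2k}\le D^2/(2\alpha k)$, so $\alpha\|v_{2k-1}\|^2\le\eps/2$. Put $i=I-1\ge2k$, $\beta=\alpha/\alpha_i$ and $\bar y=\beta y_i+(1-\beta)y_I\in K$. Then $\bar y+\alpha w=\beta(y_i+\alpha_iw)+(1-\beta)y_I\in\Omega$, and
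\[
\Rbar-R(\bar y)=\Gamma_I+\beta(\Gamma_i-\Gamma_I)\le\eps+\alpha\|v_{i-1}\|\,\|v_i\|\le3\eps/2 .
\]
Theorem~\ref{thm:acc} with accuracy $\eps/4$ now gives the claim.
\end{proof}

\section{Details for \Fac (Section~\ref{sec:fac})}\label{app:fac}
The teacher maintains the set $Y\subseteq K$ of all responses so far, and the intersection $\hat K\supseteq K$ of $\Omega$ with all cuts so far. A demonstration is \emph{accepted} if it equals its response. A \emph{flat} is an affine subspace.

\paragraph{Finding the affine hull.} The teacher starts with an arbitrary demonstration. Write $A=\aff Y$. While $\hat K\not\subseteq A$, it demonstrates a point $x\in\hat K\setminus A$ with $P_A(x)\in\conv Y$. Such a point is obtained by moving slightly from a relative interior point of $\conv Y$ toward a point of $\hat K\setminus A$.

When this loop ends, $A=\aff K$. If $A$ is a point, the teacher stops. Otherwise it works inside $A$ from then on, and we identify $A$ isometrically with $\R^n$, where $1\le n\le d$. Now $\conv Y$ has nonempty interior. The set $K$ is described by inequalities $\ip{a_j}{z}\le b_j$ with $a_j\ne0$ and boundary hyperplanes $H_j$. Finitely many of them are \emph{known} and describe $\Omega\cap A$. At most $m$ others are \emph{unknown}.

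\paragraph{Phases.} A phase opens with the demonstration of a maximizer $x^\circ$ of $R$ over $\hat K$. If it is accepted, the teacher stops. Otherwise the teacher maintains a pair $(x,y)$, initially $(x^\circ,P_K(x^\circ))$, such that
\begin{equation}\label{eq:inv}
x\in\conv(K\cup\{x^\circ\})\setminus K,\qquad y=P_K(x)\in Y.
\end{equation}
Put $g=x-y$ and $H=\{z:\ip g{z-y}=0\}$. The phase ends when $\aff(Y\cap H)=H$. Until then the teacher repeats the following probe.

\paragraph{Probes.} Consider the known hyperplanes together with the affine hulls of all nonempty subsets of $Y$. Let $\mathcal E$ be the family of all nonempty intersections of one or more of these flats. It is finite and known to the teacher.
\begin{enumerate}
\item Choose $c$ in the interior of $\conv Y$, outside $E+\R g$ for every $E\in\mathcal E$ with $\dim E\le n-2$. Only finitely many proper flats are excluded, so this is possible.
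\item The points $x$ and $c$ lie strictly on opposite sides of $H$. Let $p=(1-t)x+tc$, with $0<t<1$, be the point of $H$ between them.
\item Demonstrate $x'=y+\eta(p-y)\in H$, where $\eta\in(0,\frac12]$ is so small that $\|x'-y\|<\dist(y,E)$ for every $E\in\mathcal E$ with $y\notin E$. Let $y'$ be the response.
\item Replace $(x,y)$ by $(x',y')$ if $y'\ne x'$, and by $(x'+g/2,\,x')$ if $y'=x'$.
\end{enumerate}
Both $x'$ and $x'+g/2=(\frac12-\eta)y+\eta p+\frac12x$ lie in $\conv\{x,y,c\}\subseteq\Omega$. If the probe is accepted, then $x'\in K\cap H$, so $P_K(x'+g/2)=x'$ and the cut is unchanged. Thus \eqref{eq:inv} is preserved, and the cut of the current pair is always one of those defining $\hat K$.

\subsection{Proof of Theorem~\ref{thm:fac}}
Put $S_j=H_j$ for known $j$ and $S_j=\aff(Y\cap H_j)$ for unknown $j$. The teacher cannot identify the latter flats, but every nonempty intersection of flats $S_j$ belongs to $\mathcal E$. With $\dim\emptyset=-1$, define
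\[
\Psi=\sum_{j\text{ unknown}}(1+\dim S_j).
\]
This quantity never decreases and lies between $0$ and $mn$. Let $\rk(y)$ be the rank of the normals $a_j$ of the inequalities that are tight at $y$.

By the optimality conditions for the projection, $g=\sum_{j\in J}\kappa_ja_j$, where all $\kappa_j>0$ and all $j\in J$ are tight at $y$. Consequently $1\le\rk(y)\le n$ and
\begin{equation}\label{eq:J}
K\cap H\subseteq H_j\quad\text{for all }j\in J.
\end{equation}
Moreover, $J$ contains an unknown index. Indeed, $\ip g{x-y}>0$ shows that $x$ violates some inequality in $J$, while $x\in\Omega$.

\begin{proposition}\label{prop:probe}
Every probe increases $2\Psi-\rk(y)$ by at least one.
\end{proposition}

\begin{proof}
The sets $Y$, $S_j$ and $\mathcal E$ refer to the time before the probe. Let $q$ be the increase in $\Psi$.

Suppose that $j$ is tight at $y'$ but not at $y$. Then $y\notin S_j$. Since $\|y'-y\|\le\|x'-y\|$, the choice of $\eta$ gives $y'\in H_j\setminus S_j$. So $j$ is unknown and $\dim S_j$ increases. There are thus at most $q$ such indices, and $\rk(y')\le\rk(y)+q$. This proves the claim if $q\ge1$.

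Now let $q=0$. Every inequality tight at $y'$ is then tight at $y$. We first show that the probe is not accepted. If it were, then $x'\in H_j$ for all $j\in J$ by \eqref{eq:J}. As $q=0$, the point $x'$ would lie in $E=\bigcap_{j\in J}S_j$. This flat contains $y$, belongs to $\mathcal E$, and is contained in $H$. It would also contain $p$, and the identity
\begin{equation}\label{eq:p}
p-y=(1-t)g+t(c-y)
\end{equation}
would give $c\in E+\R g$. The choice of $c$ then forces $E=H$. For an unknown $j\in J$ we would get $H=S_j=H_j$, hence $\aff(Y\cap H)=H$. But then the phase would already have ended.

So $g'=x'-y'\ne0$. It remains to rule out $\rk(y')=\rk(y)$. In that case the normals tight at $y'$ span the same space as those tight at $y$. This space contains $g$ and $g'$, and it is orthogonal to $y'-y$. Therefore $\ip{g'}{g}=\ip{x'-y}{g}=0$. Using \eqref{eq:p}, and then \eqref{eq:cut} with $c\in K$, we obtain
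\[
\|g'\|^2=\ip{g'}{x'-y}=\eta t\,\ip{g'}{c-y}=\eta t\,\ip{g'}{c-y'}\le0,
\]
a contradiction. Hence $\rk(y')<\rk(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fac}]
We first count the rounds spent on the affine hull. After the first round, at most $d$ rounds increase $\dim A$. In any other round, the response $y$ lies in $A$. Since $P_A(x)\in K$, this implies $y=P_A(x)$, so $x-y$ is nonzero and orthogonal to $A$. If $(\tilde x,\tilde y)$ is a later round of this kind with the same $A$, then $\tilde x\in\hat K$ gives
\[
\ip{x-y}{\tilde x-\tilde y}=\ip{x-y}{\tilde x-y}\le0 .
\]
A space of dimension $k$ contains at most $2k$ nonzero vectors with pairwise nonpositive inner products. (Project the others orthogonally to one of them. At most one becomes zero and the inner products stay nonpositive, so induction applies.) The affine hull therefore costs at most $1+d+\sum_{k=1}^d2k=(d+1)^2$ rounds.

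Consider a phase whose opening demonstration is not accepted. By Proposition~\ref{prop:probe} it is finite, and it has at most $n-1+2\Delta\Psi$ probes, where $\Delta\Psi$ is the increase in $\Psi$ during the phase. At its end $\aff(Y\cap H)=H$, so \eqref{eq:J} gives $H=H_j$ for an unknown $j$. As $K$ has interior points, the current cut is exactly inequality $j$. It is violated by $x$, hence by $x^\circ$ because of \eqref{eq:inv}. All later opening demonstrations satisfy it. So different phases end with different $j$, and there are at most $m$ such phases. Including their opening rounds, they use at most $mn+2mn\le3md$ rounds.

In one further round $x^\circ$ is accepted. It lies in $K$ and maximizes $R$ over $\hat K\supseteq K$, so its reward is $\Rbar$.
\end{proof}

\section{Details for the Lower Bounds (Section~\ref{sec:lower})}\label{app:lower}
\paragraph{The environment.} Fix integers $1\le n\le d-1$ and $L\ge1$, and reals $r>0$ and $\alpha\ge0$. Define $B>0$ by $B(B+\alpha)=r^2/n$. Let
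\[
\Omega=[-r,r]^n\times[-B,\alpha],\qquad R(u,s)=s,
\]
padded with zero coordinates if $n+1<d$.

Translations do not affect the teaching problem, and every box $\prod_{i=1}^d[0,l_i]$ arises from an MDP with $2d+1$ states. Start uniformly in one of $d$ states. From the $i$th, one action leads to a common absorbing state, and another leads to an absorbing state whose feature vector is $l_id(1-\gamma)/\gamma$ times the $i$th unit vector. All other feature vectors are zero. For $\gamma$ close to $1$ the features lie in $[0,1]^d$.

\paragraph{The learner.} Put $r_k=64^{-k}r$, $G_k=Br_k/r^2$ and $h_k=G_kr_k=2^{-12k}B$. Let $\theta^0=0$, and let the increments $\theta^k-\theta^{k-1}$ be independent and uniform on $[-32r_k,32r_k]^n$. Then $\|\theta^j-\theta^k\|_\infty\le r_k$ for $j\ge k\ge0$. For $0\le k\le L$ define
\[
K_k=\big\{(u,s)\in\Omega:\ s\le0,\ \ \|u-\theta^j\|_\infty\le r_j-s/G_j\ \text{ for }1\le j\le k\big\},
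\]
and let $K=K_L$. This set is cut from $\Omega$ by $2nL+1$ halfspaces and satisfies $K+\alpha w\subseteq\Omega$. It contains $(\theta^L,0)$, so $\Rbar=0$.

\subsection{Proof of Theorem~\ref{thm:lower}}
By conditioning on its random seed, we may assume that the teacher is deterministic. Say that a demonstration $x$ \emph{passes level $k$} if $R(P_{K_k}(x))>-h_k$. Let $T=\max\{1,\lfloor n/32\rfloor\}$, so that $T\ge n/64$.

\begin{proposition}\label{prop:level}
Fix $1\le k\le L$ and $\theta^1,\dots,\theta^{k-1}$. If a teacher who does not know $\theta^k$ makes $T$ adaptive demonstrations to the learner $K_k$, then the probability that one of them passes level $k$ is at most $1/8$.
\end{proposition}

\begin{proof}
Write $\theta=\theta^k$ and $\delta=G_k(B+\alpha)=r_k/n$. The coordinates $\theta_i$ are independent and uniform on known intervals of length $64r_k$.

\emph{Structure of a response.} Parametrize the heights in $[-B,0]$ as $-G_k(t-r_k)$, where $t\in[r_k,\bar t]$ and $\bar t=r_k+B/G_k\ge64r$. The slice of $K_{k-1}$ at $t$ is a known box $\prod_iJ_i(t)$. Each interval $J_i(t)$ contains $\theta_i$ and grows with $t$. Its endpoints are $1$-Lipschitz, because $G_k\le G_j$ for $j<k$. The slice of $K_k$ is the product of the intervals $I_i(t)=J_i(t)\cap[\theta_i-t,\theta_i+t]$. The response to $(u,s)$ is the nearest point in the slice at the unique minimizer $t^*$ of
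\[
\psi(t)=\tfrac12\big(s+G_k(t-r_k)\big)^2+\tfrac12\sum_i\dist(u_i,I_i(t))^2 .
\]
The demonstration passes level $k$ exactly when $t^*<2r_k$.

Let $v_i(t)$ be the point of $J_i(t)$ nearest to $u_i$, and let $W_i(t)=[v_i(t)-t,v_i(t)+t]$. These intervals do not depend on $\theta$. They increase with $t$, since $v_i$ is $1$-Lipschitz, and $W_i(\bar t)\supseteq[-r,r]$. If $\theta_i\in W_i(t)$, the point of $I_i(t)$ nearest to $u_i$ is $v_i(t)$. If $\theta_i\notin W_i(t)$, then $\dist(u_i,I_i(t))=|u_i-\theta_i|-t>0$, because $v_i(t)$ lies between $u_i$ and $\theta_i$. We claim that for $t'\in[r_k,\bar t]$,
\begin{equation}\label{eq:local}
\theta_i\notin W_i(t')\text{ for some }i\quad\Longrightarrow\quad t^*\ge t'-\delta .
\end{equation}
Indeed, for $t<t'-\delta$ the $i$th distance term of $\psi$ has derivative $t-|u_i-\theta_i|<-\delta$. The other distance terms are nonincreasing, and the first term has derivative at most $G_k(\alpha+B)=\delta$. So $\psi$ is strictly decreasing there.

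If $T=1$, then by \eqref{eq:local} passing requires $\theta_1\in W_1(3r_k)$. This has probability at most $6/64<1/8$. From now on let $T=\lfloor n/32\rfloor$.

\emph{Revealing coordinates.} We generate the responses by revealing $\theta$ gradually. Given everything revealed, the \emph{hidden} coordinates will be independent and uniform on known intervals $U_i$ of length at least $32r_k$. Initially all coordinates are hidden and $|U_i|=64r_k$. A \emph{test at $t$} treats each hidden $i$ as follows.
\begin{itemize}
\item If $\theta_i\notin W_i(t)$, call $i$ \emph{hit} and reveal $\theta_i$.
\item Otherwise replace $U_i$ by $U_i\cap W_i(t)$. If now $|U_i|<32r_k$, call $i$ \emph{exhausted} and reveal $\theta_i$.
\end{itemize}
A test preserves the stated conditional law. For each demonstration, we test at $\bar t-\delta,\bar t-2\delta,\dots$ until a test produces a hit, and then perform one more test. The whole process \emph{aborts} if no hidden coordinate remains. A test at $t<16r_k$ always causes an abort, so all tests have $t\ge15r_k$ and their number is bounded.

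Suppose that a demonstration is processed without an abort, and let $t\ge16r_k$ be its last test. There was a hit at $t+\delta$, so $t^*\ge t$ by \eqref{eq:local}, and the demonstration does not pass. Every hidden $i$ has $\theta_i\in W_i(t')$ for all $t'\ge t$. The revealed data therefore determine $\psi$ on $[t,\bar t]$, the response, and the next demonstration. It thus suffices to bound the probability of an abort during $T$ demonstrations.

\emph{Counting.} Before a test at $t$ we have $U_i\subseteq W_i(t+\delta)$. Each hidden coordinate is therefore hit independently, with probability at most $2\delta/(32r_k)=1/(16n)$. Given that a test produces a hit, its expected number of hits is at most $1+1/16$, as one sees by conditioning on the smallest index hit. The following test adds at most $1/16$ in expectation. So the expected total number of hits is at most $2T$.

Let $M_i=0$ once $i$ is hit, and $M_i=64r_k/|U_i|$ otherwise, with $U_i$ frozen on exhaustion. A test avoids a hit with probability $|U_i\cap W_i(t)|/|U_i|$, so $M_i$ is a nonnegative supermartingale starting at $1$. Its final value is at least $1+\mathbf 1[i\text{ exhausted}]-\mathbf 1[i\text{ hit}]$. Hence $\Pr[i\text{ exhausted}]\le\Pr[i\text{ hit}]$. In expectation at most $4T$ coordinates are revealed, and an abort has probability at most $4T/n\le1/8$.
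\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $(u,s)\in K_k$ and $s\le-h_k$, then for $j>k\ge1$,
\[
\|u-\theta^j\|_\infty\le2r_k+|s|/G_k\le3|s|/G_k\le|s|/G_j,
\]
so $(u,s)\in K$. Thus, if $x$ does not pass level $k$, then $P_{K_j}(x)=P_{K_k}(x)$ for all $j\ge k$, and $x$ passes no later level.

In the interaction with $K$, let $\sigma_k$ be the first round whose demonstration passes level $k$, and put $\sigma_0=1$. Then $\sigma_0\le\sigma_1\le\dots\le\sigma_L\le\infty$. Up to and including the demonstration of round $\sigma_k$, the interaction coincides with the interaction with $K_k$. In particular, the history through the demonstration of round $\sigma_{k-1}$ depends only on $\theta^1,\dots,\theta^{k-1}$. Applying Proposition~\ref{prop:level} from that demonstration on gives
\[
\Pr[\sigma_{k-1}<\infty\text{ and }\sigma_k<\sigma_{k-1}+T]\le1/8 .
\]
By Markov's inequality, with probability at least $3/4$ this event occurs for fewer than $L/2$ levels. In that case $\sigma_L>LT/2\ge nL/128$, so
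\begin{equation}\label{eq:final}
\text{the first }\lfloor nL/128\rfloor\text{ responses have reward at most }\Rbar-h_L .
\end{equation}
Part (ii) follows by taking $n=1$, $r=1$, $\alpha=0$ and $L=\lfloor(m-1)/2\rfloor\ge m/4$.

For part (i), write $N=N_{\eps,\alpha}$. If $N<2^{15}$, the claim about responses is vacuous for $c\le2^{-15}$. Otherwise choose
\[
n=\min\{d-1,\lfloor2^{-15}N\rfloor\},\qquad L=\big\lfloor\tfrac1{15}\log_2(N/n)\big\rfloor\ge1,\qquad r=\frac{D}{4\sqrt n}.
\]
Then $B\le D/4$, and $(\diam\Omega)^2=4nr^2+(B+\alpha)^2\le D^2/4+9D^2/16<D^2$. With $a=N/(4n)\ge1$ we have
\[
B(B+\alpha)=a^2\eps(\eps+\alpha)\ge a\eps(a\eps+\alpha).
\]
Hence $B\ge a\eps\ge2^{15L-2}\eps$ and $h_L\ge2\eps$.

It remains to compare $nL$ with $\Phi(N)$. If $n=d-1$, then $nL\ge\frac d{60}\log_2(N/n)\ge\Phi(N)/120$, because $(N/n)^2\ge1+N/d$. Otherwise $nL\ge2^{-16}N\ge2^{-16}\Phi(N)$. So \eqref{eq:final} proves part (i) with $c=2^{-23}$.
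\end{proof}

\end{document}
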